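# Sewage Discharging with Interleaved Coalitions: PSPACE-Completeness of Equilibrium and Grand Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms along a river can raise their joint profit by passing discharge quota downstream. If one coalition does so while all other firms act alone, its best plan is easy to find, and the resulting cooperative game has a non-empty core. Liu, Liu, Li and Li (2023) asked what happens when several coalitions exist at once. We study the sequential game among given coalitions and obtain three results for linear profits and rational data encoded in binary. Firstly, an equilibrium can be computed in polynomial time if the coalitions do not cross, or if they alternate a bounded number of times. Secondly, with two interleaved coalitions and one common pollution tolerance, it is PSPACE-complete to decide whether the equilibrium differs at all from myopic discharging. The hardness holds whichever pure subgame-perfect equilibrium is selected. Thirdly, when the players are three jurisdictions, each controlling possibly non-adjacent outlets, it is PSPACE-complete to decide whether the γ-core is non-empty. With two jurisdictions it always is.

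*Key words:* sewage discharge; multiple coalitions; subgame-perfect equilibrium; core; PSPACE-completeness

## 1. Introduction

A river can absorb only a limited amount of sewage, and whatever capacity one firm uses is lost to the firms below it. An upstream firm may therefore agree to discharge less, so that a more profitable partner can discharge more. The saved quota must pass every outlet between the partners, and the owners of those outlets can take it.

Liu et al. (2023) model this situation as the sewage discharge game. Taking all firms outside a coalition to be myopic, they solve the coalition's problem in polynomial time and prove that the core is non-empty. The first question they leave open is how cooperation works when several coalitions coexist. The question matters even before any negotiation starts, because a company or a local government that controls several outlets is already a coalition. Companies with many plants, and governments on opposite banks, alternate along the river.

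An outsider with partners downstream need not be myopic. It may pass on what it receives, depending on how it expects others to respond. This raises three questions.

(i) When does the single-coalition theory remain valid?

(ii) Can a regulator predict the discharges when coalitions are interleaved?

(iii) Can it tell whether the parties have a stable way to cooperate fully?

One might expect positive answers throughout. Only one number, the unused quota, travels down the river. Discharges are divisible, each coalition cares only about its own profit, and there is an equilibrium in which more quota is weakly better for everyone. We show that this structure nevertheless supports any polynomial-space computation. Our three contributions concern linear profits and rational data encoded in binary.

First, we identify two tractable cases (Theorem 1). If no two coalitions cross, each plays as if all outsiders were myopic, and an equilibrium can be found in polynomial time. Polynomial time also suffices when the number of alternations between non-singleton coalitions is bounded.

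Second, we prove that prediction is PSPACE-complete for two coalitions (Theorem 2). Our instances have no pollutant decay, one common tolerance, and unit profits between 1/6 and 13/6. Either the first firm uses the entire quota in every pure equilibrium, or it passes on more than half in every pure equilibrium. Telling these cases apart is PSPACE-hard.

Third, we show that the guarantee of grand cooperation fails for interleaved jurisdictions, and that it cannot be replaced by an efficient test unless P = PSPACE. With three jurisdictions and tolerances that vary along the river, non-emptiness of the γ-core is PSPACE-complete (Theorem 3).

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4, 5 and 6 address the three questions in turn, and Section 7 concludes. All proofs are in the Electronic Companion.

## 2. Literature Review

Our work is related to three streams: river-sharing games, sequential use of a common stock, and the complexity of sequential decisions.

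### 2.1. River-Sharing Games

Ambec and Sprumont (2002) introduce the downstream incremental distribution for sharing river water. Ambec and Ehlers (2008) add satiable agents. They define the value of a coalition within a partition by backward induction, show that stability is attainable when outsiders stay apart, and show that it can fail when outsiders cooperate. Their model is the closest to ours: after the normalization in Section 3.1, our game is essentially theirs. Ansink et al. (2017) study voluntary participation in water trade when non-members can take passing water. Liu et al. (2023) give algorithms for the single-coalition sewage problem and establish balancedness.

To our knowledge, the complexity of the game with several coalitions has not been determined.

### 2.2. Sequential Use of a Common Stock

Successive decision makers with different objectives share one stock in bequest games (Leininger 1986, Bernheim and Ray 1987) and in models of strategic public debt (Persson and Svensson 1989, Alesina and Tabellini 1990). It is well known from the first of these literatures that equilibrium savings are monotone but may jump. Our existence proof follows that literature's argument. We show how the jumps can be multiplied and then used to compute.

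### 2.3. Complexity of Sequential Decisions

Multilevel linear programming climbs the polynomial hierarchy as levels are added, and it is PSPACE-hard with an unbounded number of levels (Jeroslow 1985, Sugishita and Carvalho 2026). These results use general systems of constraints and general objectives. Sugishita and Carvalho (2025) encode a Boolean assignment in the digits of one continuous variable, as we also do. They decode it with a linear program that has many constraints. By contrast, the deterministic bilevel continuous knapsack problem is easy (see Buchheim et al. 2021).

Subgame-perfect equilibria are PSPACE-hard to compute in several games with indivisible objects (Paes Leme et al. 2012, Pieterse and Woeginger 2021, Goldberg et al. 2026). Our game has no indivisible objects and no auxiliary constraints, and neither coalition's objective involves the other's variables. The discrete structure must therefore arise from equilibrium behavior itself.

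## 3. Preliminaries

### 3.1. Water Quality Model

The nodes $N=\{1,\dots,n\}$ are numbered from upstream to downstream. In the model of Liu et al. (2023), node $i$ discharges $x_i\in[a_i,u_i]$, and the pollution level $c_i=k_{i-1}c_{i-1}+x_i$ may not exceed a tolerance $b_i$. The profit $f_i(x_i)$ is strictly increasing, concave and differentiable. A node is *myopic* if it discharges as much as it can. Let $\theta_i\ge a_i$ and $d_i$ be the discharge and the pollution level at $i$ when all nodes are myopic.

Every feasible scheme has $c_i\le d_i\le b_i$, so we may replace $b_i$ by $d_i$. Put $K_1^i=\prod_{1\le j<i}k_j$. The *unused quota* $t_i=(d_i-c_i)/K_1^i$ satisfies $t_i=t_{i-1}+(\theta_i-x_i)/K_1^i$. After shifting and rescaling each discharge, the model becomes

$$t_0=0,\qquad t_i=t_{i-1}+e_i-x_i\ge0,\qquad 0\le x_i\le u_i,\qquad f_i(0)=0, \tag{1}$$

where $e_i\ge0$ is the new quota at node $i$. Conversely, (1) is the original model with no decay, no initial pollution, $a_i=0$ and $b_i=e_1+\dots+e_i$.

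We work with (1). The river has a *common tolerance* if $e_i=0$ for all $i>1$. Profits are *linear* if $f_i(x)=r_ix$ with a *rate* $r_i>0$. In statements about complexity, all data are rational and encoded in binary.

### 3.2. Games with Multiple Coalitions

A *coalition structure* is a partition of $N$. The nodes move in river order, each observing all earlier moves. Each coalition controls its own nodes and maximizes their total profit. An *equilibrium* is a pure subgame-perfect equilibrium.

One equilibrium is obtained by breaking ties toward less discharge. Let $V_C^i(s)$ be the profit of coalition $C$ from nodes $i,\dots,n$ when quota $s$ is available at $i$, with $V_C^{n+1}=0$ and $e_{n+1}=0$. If $i\in C$, let $t_i(s)$ be the largest maximizer of

$$f_i(s-t)+V_C^{i+1}(t+e_{i+1})\quad\text{over}\quad \max\{0,s-u_i\}\le t\le s. \tag{2}$$

Node $i$ leaves $t_i(s)$, and this determines $V^i$ for every coalition.

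**Lemma 1.** *The functions $t_i$ and $V_C^i$ are well defined, nondecreasing and right-continuous. The policies $t_i$ form an equilibrium.*

We call it the *canonical equilibrium*. Our upper bounds refer to it, while our lower bounds hold for every equilibrium.

## 4. Sewage Discharge Problem with Multiple Coalitions

### 4.1. General Coalition Structures

With linear profits, recursion (2) never needs numbers of more than polynomial length.

**Lemma 2.** *With linear profits, each $V_C^i$ is piecewise affine, with breakpoints and coefficients of polynomial bit length. The canonical equilibrium discharges can be computed in polynomial space. They can also be computed in time polynomial in the input size and the number of pieces of the functions $V_C^i$ with $|C|>1$.*

### 4.2. Coalition Structures with Limited Interleaving

A self-contained part of the river passes on no more quota than it must.

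**Lemma 3.** *Let $I$ be an interval of nodes that is a union of coalitions. For any quota entering $I$, the quota leaving $I$ in the canonical equilibrium is the same as if all nodes of $I$ were myopic.*

Two distinct coalitions *cross* if there are nodes $i<j<k<l$ with $i,k$ in one and $j,l$ in the other.

**Theorem 1.** *Suppose profits are linear.*

*(a) If $N$ can be cut into $q$ intervals, each meeting at most one non-singleton coalition, then the canonical equilibrium discharges can be computed in time $n^{O(q)}$ times a polynomial in the input size.*

*(b) If no two coalitions cross, then each coalition has the same canonical policy as when all its outsiders are singletons. The canonical equilibrium discharges can be computed in polynomial time.*

Thus any number of nested or disjoint coalitions is harmless. Difficulty requires both crossing and repeated alternation.

## 5. Two Interleaved Coalitions

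Two coalitions that alternate often enough already make the problem as hard as Lemma 2 allows.

**Theorem 2.** *With linear profits, it is PSPACE-complete to decide whether the canonical equilibrium discharges differ from the myopic ones.*

*More precisely, consider instances in which $N$ is partitioned into two coalitions $A$ and $B$, there is a common tolerance $L$, all rates lie in $[1/6,13/6]$, and node $1\in B$ has capacity $L$. It is PSPACE-hard to distinguish the following cases.*

- *Yes: in every equilibrium, node 1 discharges less than $L/2$ and coalition $A$ earns more than $L/2$.*
- *No: in every equilibrium, node 1 discharges $L$ and all other nodes discharge nothing.*

Multiplying all rates of $A$ by a positive constant does not change the equilibria. Hence, without the bound on rates, the total equilibrium profit is PSPACE-hard to approximate within any constant factor.

We build the river from its mouth upward. A first group of nodes creates exponentially many jumps in the payoff functions and stores a subset sum in each of certain jumps. A second group deletes jumps so as to evaluate a Boolean formula. Each operation uses a constant number of nodes and acts on all jumps at once.

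### 5.1. Chains and Their Realization

Fix $L\ge1000$. Write $(C,r,u)$ for a node with owner $C\in\{A,B\}$, rate $r$ and capacity $u$. A *tail* is a sequence of such nodes with no new quota. An *outcome* of a tail is a triple $(s,U_A,U_B)$, where $s\in[0,L]$ is the entering quota and $(U_A,U_B)$ are the profits in some equilibrium. Put

$$\mathbf n_A(r)=(1,r,0),\qquad \mathbf n_B(r)=(1,0,r).$$

The *$(C,r)$-score* of a triple $(t,U_A,U_B)$ is $U_C-rt$. Suppose we prepend a node $(C,r,u)$ to a tail. At quota $s$, the node selects an old outcome whose quota $t$ lies in the *window* $[\max\{0,s-u\},s]$. The new outcome is the selected one plus $(s-t)\mathbf n_C(r)$. The owner earns $rs$ plus the selected score, so it seeks a high score.

**Definition 1.** A *chain* is a sequence of points $P_j=(y_j,\alpha_j,\beta_j)$, $0\le j\le J$, with $P_0=0$ and $y_0<\dots<y_J<y_{J+1}:=L$. Its *cells* are the vectors $P_j-P_{j-1}$. It is *regular* if every cell $(\Delta y,\Delta\alpha,\Delta\beta)$ has $\Delta\alpha/\Delta y$ and $\Delta\beta/\Delta y$ in $[0.99,1.01]$.

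A tail *realizes* the chain with *drift* $(C,\sigma)$ if each of its outcomes lies on one of the *segments*

$$\{P_j+x\,\mathbf n_C(\sigma):0\le x\le y_{j+1}-y_j\}.$$

Since equilibria exist, such a tail has exactly one outcome at each quota strictly between two chain points. The next lemma says that a node of capacity $L$ can round the quota down to a chain point.

**Lemma 4 (Rounding).** *Consider a tail, a chain and a rate $\rho>0$. Let $H_j$ be the $(C,\rho)$-score of $P_j$. Prepending $(C,\rho,L)$ realizes the chain with drift $(C,\rho)$ under either of the following conditions.*

*(a) The $H_j$ are strictly increasing. Every outcome with quota in $[y_j,y_{j+1}]$ is a chain point or has score below $H_j$. The scores of outcomes tend to $H_j$ as their quota decreases to $y_j$.*

*(b) The chain is regular and $\rho\le0.9$. Every outcome is a chain point or has, for some $j$, quota in $(y_j,y_{j+1}]$ and the same $C$-payoff as $P_j$.*

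The payoff of one coalition is constant along each segment of a realized chain. So one or two applications of (b) give a realized regular chain any drift $(C,\sigma)$ with $0<\sigma\le0.9$. We change the drift freely from now on, using rate $1/4$ for any intermediate node.

### 5.2. Three Operations on Chains

Each lemma below starts from a realized chain and realizes a new one by prepending $O(1)$ nodes. These nodes depend only on the stated parameters, so the chain never has to be listed.

**Lemma 5 (Duplication).** *Suppose every cell is within $h/1000$ of $(h,h,h)$ in the maximum norm, and $L-y_J\ge0.9h$. Let $\delta=(\delta_y,\delta_\alpha,\delta_\beta)$ be within $h/1000$ of $(h,h,h)/2$, and let $0<g\le h/1000$. Suppose every cell satisfies*

$$\Delta\alpha-(\delta_\alpha/\delta_y)\Delta y\ge g.$$

*Then the chain $P_0,\ P_0+\delta,\ P_1,\ P_1+\delta,\dots,\ P_J+\delta$ can be realized.*

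Half of the cells produced by duplication equal $\delta$ and carry no information. The next operation lets each cell hand part of itself to its successor. Write $\langle x\rangle=(1,x)\in\mathbb R^2$.

**Lemma 6 (Shifting).** *Let the chain be regular, and let $0<\sigma\le5/6$ and $r\ge7/6$. Write the $(y,\alpha)$-part of $P_j-P_{j-1}$ as $\mu_j\langle\sigma\rangle+\nu_j\langle r\rangle$. For $u>\max_j\nu_j$, put*

$$P'_0=0,\qquad P'_j=P_j+(u-\nu_j)\,\mathbf n_A(r)\quad(j\ge1).$$

*If these points form a regular chain, then it can be realized.*

Duplicating and then mixing neighbors is also the pattern of the subdivision algorithm of Lane and Riesenfeld (1980). Here the mixing uses projections instead of averages.

Call a chain *fine* if each point is within $L^{-5}$ of $(j,j,j)$ for an integer $j$, called its *index*, and different points have different indices. Fine chains are regular.

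**Lemma 7 (Filtering).** *Let the chain be fine, let $|r-1|\le L^{-2}$, and let $u\in\{\frac12,\frac32,\dots\}$. Suppose that points whose quotas differ by less than $u$ have different $(C,r)$-scores. Simultaneously delete every point that has an earlier point, less than $u$ away in quota, with a higher score. The remaining chain can be realized.*

We call this operation the *filter* $(C,r,u)$.

### 5.3. The Reduction

An instance of THRESHOLD TREE consists of integers $w_1,\dots,w_m,T$ and a type, *or* or *difference*, for each level $k=1,\dots,m$. Level $m$ has type difference. For $z\in\{0,1\}^m$, let $\Phi(z)$ be true if $w\cdot z\ge T$. For a string $z$ of length $k-1$, put

$$\Phi(z)=\begin{cases}\Phi(z0)\vee\Phi(z1)&\text{if level $k$ has type or},\\ \neg\Phi(z0)\wedge\Phi(z1)&\text{if level $k$ has type difference}.\end{cases}$$

The question is whether $\Phi$ is true at the empty string.

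**Lemma 8.** *THRESHOLD TREE is PSPACE-hard, even with $m\ge20$.*

Given an instance with $m\ge 20$, set $K=2m+3$ and $L=2^K$. Consider the indices whose $K$ binary digits have the form

$$z_0\,0\,z_1\,0\,\cdots\,z_m\,0\,\omega. \tag{3}$$

A point with such an index is an *anchor* if $\omega=0$ and a *probe* if $\omega=1$. The presence of a probe represents the value true. The zero digits, called *spacers*, keep different subtrees apart.

**Proposition 1.** *One can construct in polynomial time a tail with $O(m)$ nodes and rates in $[1/6,13/6]$ that realizes a fine chain consisting of exactly the following points:*

- *all anchors;*
- *all probes with $z_0=0$;*
- *the probes with $z_0=1$ and $\sum_{k=1}^m w_kz_k\ge T$.*

*The point of index $j$ has $|y-j|\le L^{-14}$ and $\beta=j+\omega L^{-10}$. At least $K$ nodes of the tail belong to $B$ and have capacity $L$.*

The tree is then evaluated from the leaves upward. One filter keeps the first anchor and the first probe in each pair of sibling subtrees, which computes an or. A second filter deletes the remaining probe if it came from the left subtree, which turns the or into a difference. Finally, node 1 finds it worthwhile to pass on quota exactly when a probe is left.

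## 6. Sewage Discharge Game among Jurisdictions

### 6.1. Cases with a Non-empty Core

Now let $N$ be partitioned into *jurisdictions*, which are the players of a cooperative game. For a set $S$ of jurisdictions, let $v(S)$ be its canonical equilibrium profit when its members merge and every other jurisdiction acts on its own. This is the sequential form of the γ-characteristic function of Chander and Tulkens (1997). The *γ-core* is the set of divisions of the maximum total profit that give each $S$ at least $v(S)$.

When every jurisdiction is a single node, this is the game of Liu et al. (2023). Their Theorem 3 states that its core is non-empty.

**Proposition 2.** *The γ-core is non-empty if there are at most two jurisdictions, or if every jurisdiction is an interval.*

**Example 1.** Let four nodes have owners $B,A,F,B$, new quotas $(2,0,1,0)$, capacities $(2,1,1,1)$ and rates $(2,1,1,10)$. When all three jurisdictions act separately, $B$ passes on both units from node 1 in order to supply node 4. Jurisdiction $A$ takes one of them, so $v(A)=1$. Together, $B$ and $F$ supply node 4 from node 3 and earn 14, which is the maximum total profit. The γ-core is therefore empty.

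### 6.2. Core Non-emptiness for Three Jurisdictions

In Example 1, jurisdiction $A$ contributes nothing to the grand coalition but profits from staying out of it. Theorem 2 makes it hard to tell whether such a profit exists.

**Theorem 3.** *For three jurisdictions with linear profits and arbitrary new quotas $e_i\ge0$, it is PSPACE-complete to decide whether the γ-core is non-empty. The hardness holds whichever equilibria are used to define $v$.*

This game has only seven coalition values. The hardness lies in the behavior that determines them, and does not come from a large number of stability constraints.

## 7. Conclusion

We have determined the complexity of sewage discharge with several given coalitions and linear profits. Structures that do not cross, or that alternate a bounded number of times, are tractable. Two interleaved coalitions make prediction PSPACE-complete, and three interleaved jurisdictions do the same for the stability of grand cooperation. Both numbers are the smallest possible unless P = PSPACE. Under a common tolerance, the game also describes two parties that spend from one budget in a fixed order, so Theorem 2 applies to that setting too.

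The reductions use numbers with polynomially many bits and concern exact equilibria. We make no hardness claim for unary data or approximate equilibria. We also leave open the complexity of core non-emptiness when each player owns one node and outsiders may cooperate.

---

# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

We use backward induction. Suppose each $V_C^{i+1}$ is nondecreasing and right-continuous. It is then upper semicontinuous, so (2) has a largest maximizer.

Suppose that $s<s'$ but $t=t_i(s)>t'=t_i(s')$. Both $t$ and $t'$ are feasible at both quotas. Concavity gives

$$f_i(s'-t)-f_i(s'-t')\ge f_i(s-t)-f_i(s-t').$$

Thus $t$ is at least as good as $t'$ at $s'$, contradicting the choice of $t'$. So $t_i$ is nondecreasing. The owner's value is nondecreasing because it can keep its discharge fixed when $s$ grows.

As $s'\downarrow s$, the values $t_i(s')$ decrease to a limit $\bar t\ge t_i(s)$ that is feasible at $s$. By right-continuity, the objective at $\bar t$ is the limit of the owner's values, which is at least its value at $s$. Hence $\bar t=t_i(s)$, and both $t_i$ and the owner's value are right-continuous.

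Every other coalition has value $V_C^{i+1}(t_i(s)+e_{i+1})$, which inherits both properties. The one-deviation principle for finite-horizon games completes the proof. ∎

### EC.1.2. Proof of Lemma 2

Rescale so that all $e_i,u_i,r_i$ are integers. Let $\Delta$ be the product of the positive differences among $0,r_1,\dots,r_n$. We claim that each $V_C^i$ has finitely many affine pieces, with slopes in $\{0,r_1,\dots,r_n\}$ and with breakpoints and intercepts in $\Delta^{-(n+1-i)}\mathbb Z$.

Assume this for $i+1$. The largest maximizer of (2) is an endpoint of the feasible interval or a breakpoint of the continuation value. Each such candidate gives payoffs that are piecewise affine in $s$, with admissible slopes and with intercepts on the previous grid. The winning candidate, or its affine form, changes only where an endpoint of the interval passes a breakpoint or zero, or where two lines with different slopes meet. These points lie on the next grid, which proves the claim.

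This description computes $V^i$ from $V^{i+1}$ in time polynomial in the input size and the number of pieces. We merge collinear pieces after each step. Singletons are myopic, so their value functions are not needed.

The description also shows that $t_i$ maps the grid $\Delta^{-n}\mathbb Z$ into itself. Restricting all moves to this grid therefore does not change canonical play. The restricted game has depth $n$ and moves of polynomial bit length, so depth-first search solves it in polynomial space. ∎

### EC.1.3. Proof of Lemma 3

Myopic play minimizes the unused quota at every node. Suppose the equilibrium leaves strictly more at the end of $I$, and let $j$ be the last node of $I$ that does not act myopically. Every later node of $I$ leaves a positive quota, since otherwise the final quota would be the myopic one. These nodes therefore discharge at capacity with quota to spare.

Let $j$ discharge slightly more. All later nodes of $I$ can still discharge at capacity. By backward induction they do so, because their coalitions have no nodes below $I$. The coalition of $j$ strictly gains, a contradiction. ∎

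### EC.1.4. Proof of Theorem 1

(a) Let $I$ be a final portion of one of the $q$ intervals, and let $C$ be the only non-singleton coalition it may meet. Suppose the downstream payoffs of the non-singleton coalitions have $M$ common affine pieces as functions of the quota leaving $I$. We show that their payoffs have at most $(2M+n)n$ pieces as functions of the quota $s$ entering $I$.

By Lemma 1, all unused quotas in $I$ are nondecreasing in $s$. So the $s$-axis splits into at most $2M+n$ intervals, on each of which the following are fixed: which nodes leave zero, which piece contains the final quota, and whether that quota is the left endpoint of the piece. Consider one such interval.

Suppose first that all unused quotas are positive and the final one is interior to its piece. Let $\mu$ be the slope of the payoff of $C$ on that piece. Small changes of discharge do not affect the singletons in $I$. Thus the nodes of $C$ in $I$ with rate above $\mu$ are at capacity. The others discharge zero, by optimality and tie-breaking. The final quota is $s$ plus a constant, so we obtain one piece.

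Otherwise, let $j$ be the first node of $I$ that leaves zero, or the last node of $I$ if there is none. The quota left by $j$ is constant, and so is everything downstream. There are two cases.

- If $j$ is a singleton that leaves zero, the earlier nodes of $C$ in $I$ are at capacity. The payoffs are constant.
- If not, the singletons of $I$ up to $j$ are at capacity, and the nodes of $C$ in $I$ up to $j$ share a total of $s$ plus a constant. Small transfers among them affect no other node, because the intermediate quotas are positive. They therefore solve a fractional knapsack problem, whose value has at most $n$ pieces. The other non-singleton payoffs are constant.

Applying the bound $q$ times gives $n^{O(q)}$ pieces at every node, and Lemma 2 applies.

(b) If no coalitions cross, the nodes between two successive members of a coalition $C$ form a union of coalitions. By Lemma 3, they transmit quota exactly as myopic nodes do. By backward induction, $V_C^i$ and $t_i$ for $i\in C$ are the same as when all outsiders are singletons. Part (a) with $q=1$ computes these functions for each $C$, and one forward pass gives the discharges. ∎

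### EC.1.5. Proof of Lemma 4

We use the following observation in this proof and the next three. In any equilibrium, every choice of the first node is followed by an equilibrium of the remaining tail. Suppose the window contains a sequence of quotas along which the scores of all outcomes tend to $H$. Then the selected outcome has score at least $H$, and we say that the node *secures* $H$. This requires no assumption on tie-breaking.

Assume (a). At quota zero the only outcome is $P_0$. At $s\in(y_j,y_{j+1}]$ the node secures $H_j$. The only available outcomes with score at least $H_j$ are $P_j$ and, if $s=y_{j+1}$, the point $P_{j+1}$. The new outcome is therefore $P_j+(s-y_j)\mathbf n_C(\rho)$ or $P_{j+1}$, as required.

Under (b), regularity and $\rho\le0.9$ make the $H_j$ strictly increasing. An outcome that is not a chain point and has quota $t\in(y_j,y_{j+1}]$ has score $H_j-\rho(t-y_j)$. So (a) holds. ∎

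### EC.1.6. Proof of Lemma 5

We first describe an insertion step. Suppose all outcomes lie on continuous paths, where path $j$ starts at $P_j$ and is parametrized by the quota in $[y_j,y_{j+1}]$. Suppose the $(C,r)$-score strictly decreases along each path. Suppose also that, for each $j$, the $C$-payoff at $P_j$ exceeds that on all earlier paths by more than $ru$.

Prepend $(C,r,u)$, and let $s\in(y_j,y_{j+1}]$. An earlier path meets the window only if $y_j$ is in the window, and it then scores less than $P_j$ there. So the node selects the point of path $j$ with quota $\max\{y_j,s-u\}$, or possibly $P_{j+1}$ when $s=y_{j+1}$. The effect is to insert a piece of quota length $u$ and direction $\mathbf n_C(r)$ at the start of each path, and to truncate the path at $y_{j+1}$.

Now start from drift $(B,1/4)$ and put

$$\rho=\delta_\alpha/\delta_y,\qquad u=(\delta_\alpha+g)/2,\qquad u'=\delta_y-\delta_\alpha/2,\qquad r'=\delta_\beta/u'.$$

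Both $u$ and $u'$ are within $h/500$ of $h/4$, and $1.9<r'<2.1$.

Prepend $(A,2,u)$ and then $(B,r',u')$. The insertion step applies both times, since the payoff of $A$ jumps by more than $0.99h>2u$ and that of $B$ by more than $0.7h>\delta_\beta$. Path $j$ now runs for length $u'$ in direction $\mathbf n_B(r')$, then for length $u$ in direction $\mathbf n_A(2)$, and then in direction $\mathbf n_B(1/4)$. It passes through $P_j+\delta$, because $2(\delta_y-u')=\delta_\alpha$ and $u'+u=\delta_y+g/2$.

Next prepend $(A,\rho,L)$, and let $H_j$ be the score of $P_j$. Along path $j$, the score first falls and then rises. It returns to $H_j$ at $P_j+\delta$, peaks at offset $u'+u$, and falls afterwards. The peak value is $H_j+(2-\rho)g/2<H_j+g$, which is below $H_{j+1}$ if $j<J$. At quota $y_j+x$, the node therefore selects:

- $P_j$, if $0<x<\delta_y$;
- $P_j$ or $P_j+\delta$, if $x=\delta_y$;
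- the point at offset $\min\{x,u'+u\}$, if $\delta_y<x\le y_{j+1}-y_j$, except that $P_{j+1}$ is also possible at the right endpoint.

The point at offset $\min\{x,u'+u\}$ has $B$-payoff $\beta_j+\delta_\beta$. The duplicated chain is regular, so Lemma 4(b) applies to it with $(B,1/4,L)$. ∎

### EC.1.7. Proof of Lemma 6

Regularity gives $\mu_j,\nu_j>0$. Start from drift $(A,\sigma)$ and prepend $(A,r,u)$. The scores $H_j$ of the chain points satisfy $H_{j-1}-H_j=(r-\sigma)\mu_j>0$. Along segment $j-1$ the score falls at rate $r-\sigma$, so it equals $H_j$ at quota $y_{j-1}+\mu_j=y_j-\nu_j$.

If $s\le u$, the node selects $P_0$. Otherwise its selection depends on $s-u$, the left end of the window. Put $\nu_{J+1}=0$.

- If $y_j\le s-u<y_{j+1}-\nu_{j+1}$, it selects the point of segment $j$ with quota $s-u$.
- If $y_j-\nu_j<s-u<y_j$, it selects $P_j$. It secures that score because $u>\nu_j$ gives $s>y_j$.
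- If $s-u=y_j-\nu_j$, it selects either $P_j$ or the point of segment $j-1$ with quota $s-u$.

In the last case $s$ is the quota of $P'_j$, and selecting $P_j$ produces exactly $P'_j$. Strictly between the quotas of $P'_j$ and $P'_{j+1}$, coalition $B$ earns $\beta_j$. Hence Lemma 4(b) applies to the new chain with $(B,1/4,L)$. ∎

### EC.1.8. Proof of Lemma 7

Start from drift $(C,1/4)$ and prepend $(C,r,u)$. All chain points have scores within $2/L$ of zero, and the score falls at a rate above $1/2$ along each segment. Distances between chain points differ from $u$ by more than $1/4$. We obtain two facts.

*If $P_j$ is to be kept, it is selected whenever $s$ is slightly above $y_j$.* Earlier chain points in the window have lower scores, and so do their segments. A segment that starts to the left of the window has lost at least $1/8>4/L$ in score before it enters the window.

*If $P_j$ is to be deleted, no point of its segment is selected unless $s\ge y_j+1/4$.* For $y_j\le s<y_j+1/4$, an earlier point with a higher score is interior to the window, and the node secures that score.

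Let $C'$ be the other coalition, put $\rho=1-L^{-2}$, and let $H'_j$ be the $(C',\rho)$-score of $P_j$. Fineness gives $0=H'_0<H'_1<\dots<H'_J\le2/L$. A new outcome at quota $s$ that comes from segment $j$ has $(C',\rho)$-score $H'_j-\rho(s-y_j)$.

If $P_j$ is to be deleted, this score is negative by the second fact. If $P_j$ is to be kept, it is below $H'_j$ unless $s=y_j$, in which case the outcome is $P_j$. The first fact supplies the limit required by Lemma 4(a). So prepending $(C',\rho,L)$ realizes the chain of kept points. ∎

### EC.1.9. Proof of Lemma 8

Deciding $\forall x_1\exists x_2\cdots\forall x_{q-1}\exists x_q\,\psi(x)$ is PSPACE-hard (Stockmeyer and Meyer 1973). This formula is equivalent to $\neg\exists x_1\neg\exists x_2\cdots\neg\exists x_q\,\psi(x)$.

Take levels for the variables $\xi_1,x_1,\dots,\xi_q,x_q$, in this order. The $\xi$-levels have type difference and the $x$-levels have type or. Give the leaf $(\xi,x)$ the following value $\chi(\xi,x)$: it is $\psi(x)$ if $\xi=0$, true if $\xi=0^i1^{q-i}$ for some $i<q$, and false otherwise.

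Consider a vertex at which $\xi_k$ is to be chosen and $\xi_1=\dots=\xi_{k-1}=0$. Below its child $\xi_k=1$, a leaf is true exactly when all remaining $\xi$-variables equal 1. A subtree with only false leaves is false, so induction from the leaves shows that this child is true. The vertex therefore negates its child $\xi_k=0$. It follows that the root has the value of the quantified formula.

Next compute $\chi$ by a polynomial-size circuit of NAND gates. A bit $c$ is the NAND of bits $a$ and $b$ exactly when $a+b+2c-c'=2$ for some bit $c'$. Add an equation saying that the output is 1. Multiply the $i$th equation by $10^i$ and sum. Each residual has absolute value at most 3, so the sum holds exactly when all the equations hold. We obtain one integer equation $w\cdot z=T-1$ that is solvable in the auxiliary bits exactly when $\chi(\xi,x)$ is true.

Add an or level for each auxiliary bit. Then add a final difference level of weight 1. It tests $w\cdot z<T\le w\cdot z+1$, which is the required equation. Adding or levels of weight zero at the top ensures $m\ge20$. ∎

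### EC.1.10. Proof of Proposition 1

Put

$$W=1+|T|+\sum_k|w_k|,\qquad \varepsilon=L^{-25}/W,\qquad h_\ell=L/2^\ell,\qquad E_\ell=1000^\ell W\varepsilon.$$

Then $E_\ell\le L^{-15}$ for $\ell\le K$. All norms are maximum norms.

**Construction.** The empty tail realizes the chain consisting of $P_0$ alone. We perform rounds $\ell=0,\dots,K-1$, each consisting of a duplication followed by a shift. Duplication replaces point $j$ by points $2j$ and $2j+1$. Thus round $2k$ creates the digit $z_k$ and round $2k+1$ creates a spacer, for $0\le k\le m$. The last round creates $\omega$.

Even rounds use $(\sigma,r)=(1/6,7/6)$, and odd rounds use $(\sigma,r)=(5/6,13/6)$. For $X=\mu\langle\sigma\rangle+\nu\langle r\rangle$, write $\Pi X=\mu\langle\sigma\rangle$, $\Pi'X=\nu\langle r\rangle$ and $\nu(X)=\nu$. Subscripts $\mathrm e$ and $\mathrm o$ distinguish even and odd rounds. In both cases $|\nu(X)|\le2\|X\|$, and both projections have norm at most 3.

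In round $\ell$, write $h=h_\ell$ and $E=E_\ell$. We use

$$\bar\delta=\tfrac h2\langle1\rangle+100E\langle5/6\rangle+(0,\vartheta_\ell),\qquad \delta=(\bar\delta,\ \tfrac h2+\lambda_\ell),$$

$$g=E,\qquad u=\nu(\tfrac h2\langle1\rangle)+300E.$$

Here $\lambda_\ell=-L^{-6}$ in odd rounds, $\lambda_{K-1}=L^{-10}$, and $\lambda_\ell=0$ otherwise. The numbers $\vartheta_{2k}$ for $1\le k\le m$ are chosen below and satisfy $|\vartheta_{2k}|\le2E_{2k}$. All other $\vartheta_\ell$ are zero.

Let $X_j$ be the $(y,\alpha)$-part of the cell ending at point $j$. After duplication, the cells have parts $X_j-\bar\delta$ in position $2j$ and $\bar\delta$ in position $2j+1$. The shift moves the $\Pi'$-component of each cell to the next cell. So one round gives

$$\begin{aligned}X^{\rm new}_{2j}&=\Pi(X_j-\bar\delta)+\Pi'\bar\delta &&(j\ge1),\\ X^{\rm new}_{2j+1}&=\Pi\bar\delta+\Pi'(X_j-\bar\delta)&&(j\ge1),\\ X^{\rm new}_1&=\Pi\bar\delta+u\langle r\rangle.\end{aligned}\tag{4}$$

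**Validity of each round.** We show by induction that $\|X_j-h_\ell\langle1\rangle\|\le E_\ell$ before round $\ell$. There are no cells before round 0.

We have $\delta_y-\delta_\alpha\ge14E$ and $\delta_y\le0.51h$, so $\rho=\delta_\alpha/\delta_y\le1-27E/h$. Every cell therefore satisfies $\Delta\alpha-\rho\Delta y\ge-2E+26E\ge g$.

After duplication, all $(y,\alpha)$-parts are within $101E$ of $\frac h2\langle1\rangle$. Each such part $X$ satisfies

$$u-\nu(X)\ge98E. \tag{5}$$

By (4), the new parts deviate from $\frac h2\langle1\rangle$ by at most $606E$, except the first, which deviates by at most $303E+650E$. Both bounds are below $E_{\ell+1}$, which completes the induction.

Summing over cells, all $y$- and $\alpha$-coordinates stay within $L^{-14}$ of their equally spaced values. The $\beta$-coordinates, which shifts do not change, stay within $KL^{-6}\le L^{-5}$ of theirs. Since $h\ge2$, the remaining hypotheses of Lemmas 5 and 6 hold. The final chain is fine and has indices $0,\dots,L-1$.

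**Storing the subset sums.** Put $\varphi(y,\alpha)=\alpha-5y/6$. Direct calculation gives

$$\langle5/6\rangle=\tfrac13\langle1/6\rangle+\tfrac23\langle7/6\rangle,\qquad (0,1)=\langle7/6\rangle-\langle1/6\rangle,$$

$$\Pi_{\rm o}\langle1/6\rangle=\tfrac32\langle5/6\rangle,\qquad \Pi_{\rm o}\langle7/6\rangle=\tfrac34\langle5/6\rangle.$$

Consequently,

$$\Pi_{\rm o}\Pi_{\rm e}\langle5/6\rangle=\Pi_{\rm o}\Pi'_{\rm e}\langle5/6\rangle=\tfrac12\langle5/6\rangle,\qquad \Pi_{\rm o}(\Pi'_{\rm e}-\Pi_{\rm e})X=\tfrac94\varphi(X)\langle5/6\rangle. \tag{6}$$

We claim that, after round $2k+1$, the cell with binary index $1\,0\,z_1\,0\cdots z_k\,0$ has $(y,\alpha)$-part

$$D_k+2^{-k}\varepsilon\Big(\sum_{i=1}^kw_iz_i\Big)\langle5/6\rangle, \tag{7}$$

where $D_k$ does not depend on $z$. For $k=0$ this defines $D_0$. Assume it for $k-1$ and set

$$\vartheta_{2k}=\tfrac12\varphi\big(D_{k-1}-h_{2k}\langle1\rangle\big)-\tfrac29\,2^{-k}\varepsilon w_k.$$

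Since $D_{k-1}$ is itself the part of a cell, $|\vartheta_{2k}|\le2E_{2k}$.

By (4) and the first identity in (6), appending either $00$ or $10$ halves the term of (7) that depends on $z$. By the second identity, the part for $10$ minus the part for $00$ is

$$\tfrac94\varphi(D_{k-1}-2\bar\delta)\langle5/6\rangle=2^{-k}\varepsilon w_k\langle5/6\rangle,$$

where $\bar\delta$ is the vector of round $2k$. This proves (7).

The last round is even. By (4) and (7), the cell from an anchor to its probe has $(y,\alpha)$-part

$$X(\tau)=D^*+\tfrac23\,2^{-m}\varepsilon\tau\langle7/6\rangle \tag{8}$$

with $\tau=w\cdot z$, whenever $z_0=1$. Here $z=(z_1,\dots,z_m)$, and $D^*$ does not depend on $z$.

Now take a probe with $z_0=0$, and compare it with the probe that differs only in $z_0$. Its first nonzero digit is created in an even round $2k$, with $1\le k\le m+1$. Its ancestor after that round is cell 1. By (4) and (5), this ancestor's part equals the other ancestor's part plus $\kappa\langle7/6\rangle$, with $\kappa\ge98W\varepsilon$.

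The later rounds apply the same affine maps to both. If $k\le m$, the difference becomes $\frac34\kappa\langle5/6\rangle$, is halved $m-k$ times, and is then projected by $\Pi'_{\rm e}$. If $k=m+1$, there are no later rounds. In both cases the final part has the form (8), with $\tau\ge w\cdot z+\kappa/\varepsilon>T$.

**Removing nonzero spacers.** Set the drift to $(A,1/4)$ and put $\rho=1-L^{-8}$. Consider a point with index $j$, last digit $\omega$ and $p$ nonzero spacers. Up to an error of $L^{-14}$, its $(B,\rho)$-score is

$$L^{-8}j+\omega L^{-10}-pL^{-6}.$$

These scores increase strictly from zero along the points with $p=0$, and they are negative when $p\ge1$. Scores fall along segments. By Lemma 4(a), prepending $(B,\rho,L)$ realizes the chain of all anchors and probes.

**Testing the threshold.** Let $r^*$ be the slope of $X(T-\frac12)$. This vector is within $2E_K$ of $\langle1\rangle$, so $|r^*-1|\le L^{-2}$. Apply the filter $(A,r^*,3/2)$. The only points less than $3/2$ apart are an anchor and its probe. By (8), the score of the probe minus that of the anchor is

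$$\tfrac23\,2^{-m}\varepsilon\,(\tau-T+\tfrac12)(\tfrac76-r^*).$$

This is nonzero, and it is positive exactly for the probes listed in the proposition.

Each round and each later operation uses $O(1)$ nodes, with rates in $[1/6,13/6]$. Each duplication contributes a node $(B,1/4,L)$. The vectors $D_k$ and $D^*$ are found by following a single cell through (4), whose linear maps have fixed rational coefficients. So all parameters have polynomial bit length and are computed in polynomial time. ∎

### EC.1.11. Proof of Theorem 2

Membership follows from Lemma 2. For hardness, take an instance of THRESHOLD TREE and the tail of Proposition 1.

For $0\le k\le m$, a *$k$-block* is the set of remaining points with given digits $z_0,\dots,z_k$. The digit $z_k$ has place value $\Lambda_k=4^{m-k+1}$, and the indices in a $k$-block span less than $\Lambda_k/3$. We maintain the following invariant as $k$ decreases from $m$ to 0.

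> Each $k$-block consists of the anchor with its smallest possible index and at most one probe. If $z_0=1$, the probe is present exactly when $\Phi(z_1,\dots,z_k)$ is true.

For $k=m$ this is Proposition 1. A $(k-1)$-block is the union of two $k$-blocks whose anchors are $\Lambda_k$ apart. Its indices span less than $4\Lambda_k/3$, and distinct $(k-1)$-blocks are more than $8\Lambda_k/3$ apart.

Apply the filter $(B,\,1+L^{-12},\,2\Lambda_k+\frac12)$. It compares two points exactly when they lie in the same $(k-1)$-block. Up to an error of $2L^{-14}$, the score of the point of index $j$ is

$$\omega L^{-10}-L^{-12}j. \tag{9}$$

Thus every probe scores above every anchor, and scores strictly decrease among points of the same kind. The filter keeps the first anchor of each block and its first probe, if there is one. This restores the invariant at an or level.

At a difference level, also apply the filter $(B,\,1+L^{-2},\,\Lambda_k/2+\frac12)$. Scores now strictly decrease along the whole chain. The remaining probe is therefore deleted exactly when it is close to its anchor, that is, when it has $z_k=0$. A probe survives both filters exactly when the half with $z_k=1$ had a probe and the half with $z_k=0$ had none. This restores the invariant.

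The blocks with $z_0=0$ start with all their probes. They lose all of them at level $m$, which has type difference. So the final chain contains a probe exactly when the tree is true. That probe is unique and has index greater than $L/2$.

Set the drift to $(A,1/4)$. Prepend $(B,1+L^{-12},L)$ as node 1, with $e_1=L$. By (9), the origin has score zero, the other anchor has a negative score, and the probe, if present, has a positive score. Scores fall along segments.

If the tree is true, node 1 selects the probe in every equilibrium. It leaves more than $L/2$, and $A$ earns more than $L/2$. If the tree is false, it selects the origin in every equilibrium and discharges $L$, which gives the myopic scheme. Lemma 8 completes the proof. ∎

### EC.1.12. Proof of Proposition 2

One jurisdiction is trivial. With two, both individual values come from the same feasible discharge scheme. Their sum is at most the maximum total profit, so the core is non-empty.

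If all jurisdictions are intervals, Lemma 3 shows that each outside jurisdiction transmits quota as myopic nodes do. Hence $v(S)$ is the value of the union of $S$ in the game of Liu et al. (2023). Take a core allocation of that game and sum it within each jurisdiction. The result is in the γ-core. ∎

### EC.1.13. Proof of Theorem 3

By Lemma 2, the seven coalition values can be computed in polynomial space. Testing the core is then a linear program of constant dimension.

For hardness, take the instance constructed for Theorem 2. Let $Y$ be the total capacity of $B$, and put $Z=\sum_{j\in B}r_ju_j$. Proposition 1 gives $Y\ge KL\ge36L$, and the bound on rates gives $Z\ge Y/6$.

Divide all rates of $A$ by 26. They are now at most $1/12$, and the equilibria are unchanged. Immediately upstream of each node $j\in B\setminus\{1\}$, insert a node with new quota $u_j$, capacity $u_j$ and rate $1/12$. The inserted nodes form a third jurisdiction $F$. The total quota is now $Y$. The following facts hold in every equilibrium.

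First, $v(\{A,B,F\})=v(\{B,F\})=Z$. No scheme earns more than $Z$, because the total quota equals the capacity of $B$ and the rates of $B$ exceed all others. Jurisdictions $B$ and $F$ can guarantee $Z$ by letting every node of $F$ discharge nothing and every node of $B$ discharge at capacity. No quota then reaches $A$.

Second, suppose $F$ acts on its own. Each of its nodes can discharge at capacity after any history, and this is the only way for $F$ to attain its largest possible profit. Each inserted node therefore passes on exactly the quota it receives from upstream. So $A$ and $B$ face the original river, and $v(\{B\}),\ v(\{A,B\})\le3L$. Moreover, $v(\{A\})>0$ in the Yes case and $v(\{A\})=0$ in the No case.

Third, $v(\{F\}),\ v(\{A,F\})\le Y/12$, because all their rates are at most $1/12$.

In the Yes case, $v(\{A\})+v(\{B,F\})>Z$, so the core is empty. In the No case, give 0 to $A$, $Y/12$ to $F$, and $Z-Y/12$ to $B$. Since $Z-Y/12\ge Y/12\ge3L$, every coalition constraint holds.

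The core is thus non-empty exactly in the No case. PSPACE is closed under complement, which proves the theorem. ∎
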